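# Average Stopping Time of the Multiplicative Algorithm for Optimal Allocation in Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for $D$-optimal allocation are often assessed by their average number of iterations on random design points. We determine this average for the multiplicative algorithm as the tolerance $\zeta$ tends to zero. For arbitrary information matrices multiplied by independent random scale factors, the expected number of iterations is at most a polynomial in the problem parameters times $\log^2(1/\zeta)$. The square cannot be removed. Almost every single problem stops in $O(\log(1/\zeta))$ iterations, but the mean is asymptotic to an explicit constant times $\log^2(1/\zeta)$. For uniformly distributed design points, the standard deviation grows at least as fast as $\zeta^{-1/4}$.

## 1. Introduction

In a regression experiment with $p$ parameters, the available units have to be divided among $k$ experimental conditions $\mathbf x_1,\ldots,\mathbf x_k$. A $D$-optimal allocation maximizes the determinant of the resulting information matrix. It rarely has a closed form. One of the simplest ways to compute it is the multiplicative algorithm of Titterington (1976) and Silvey, Titterington and Torsney (1978).

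Monotonic convergence of this algorithm is well understood; see Yu (2010a) and Gao, Chan, Ng and Lu (2014). Cohen, Cousins, Lee and Yang (2019) proved an error bound of order $1/h$ for the average of the first $h$ iterates, and Chu and Li (2026) gave such a bound for the last iterate. Yu (2010b) found the local linear rate when all optimal weights are positive, and described limits on the boundary as a challenging case.

Fast convergence is known for other methods. Interior-point methods attain high accuracy with more expensive steps (Vandenberghe, Boyd and Wu, 1998). Frank–Wolfe methods with away steps converge linearly, with constants that depend on the problem (Ahipaşaoğlu, Sun and Todd, 2008; Zhao, 2023). The algorithms of Li, Yu, Jiang, Gao and Han (2026) are very fast after a set-up phase, and those authors leave open a bound on this phase that is free of condition numbers.

Gao et al. (2014, Table 1) assessed the multiplicative algorithm by simulation. They drew the design points uniformly from $[-1,1]^p$, stopped when every weight changed by less than $\zeta=10^{-4}$, and reported the mean and standard deviation of the number of iterations. Some standard deviations are strikingly large: for $k=30$ and $p=4$, the entry is 115.1 (94.8). We ask what such a table estimates. How do the mean and standard deviation of the stopping time behave as $\zeta\to0$?

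A local rate does not answer this question, because the mean is governed by rare, nearly degenerate problems. We first prove a global linear convergence bound whose constants can be integrated over random problems. It gives an expected stopping time that is polynomial in the problem parameters and in $\log(1/\zeta)$, with no condition number. We then identify the leading term of the mean exactly.

The upper bound is a smoothed analysis in the sense of Spielman and Teng (2004), under a bounded-density model like that of Beier and Vöcking (2006). The closest result of this kind that we know concerns gradient methods for zero-sum games (Anagnostides and Sandholm, 2024). We are not aware of an earlier smoothed or average-case analysis of the multiplicative algorithm.

Section 2 fixes the model and the stopping criteria. Section 3 states the results, and Section 4 comments on their scope. All proofs are in the Appendix.

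## 2. Model and Stopping Criteria

### 2.1 Model and Notations

Let $k\ge2$, and let $A_1,\ldots,A_k$ be nonzero nonnegative definite $p\times p$ matrices with positive definite sum. In linear regression, $A_l=\mathbf x_l\mathbf x_l'$. For a probability vector $w$, put
$$\Sigma(w)=\sum_l w_lA_l,\qquad F(w)=\frac1p\log\det\Sigma(w),\qquad g_l(w)=\frac1p\operatorname{tr}\big(A_l\Sigma^{-1}(w)\big).$$
Note that $\sum_l w_lg_l(w)=1$. By the equivalence theorem (Kiefer and Wolfowitz, 1960; Gao et al., 2014, Theorem 1), $w^*$ maximizes $F$ if and only if $g_l(w^*)\le1$ for all $l$, with equality on the support $S$ of $w^*$. The matrix $\Sigma^*=\Sigma(w^*)$ is unique. Define the slacks and the *margins* by
$$\delta_l=1-g_l(w^*),\qquad \mu_l=w_l^*+\delta_l,\qquad \mu=\min_l\mu_l .$$

We call the problem *regular* if it has an optimum for which $\mu>0$ and the matrices $A_l$, $l\in S$, are linearly independent. That optimum is then the only one.

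### 2.2 Stopping Criteria

The algorithm is
$$w^{(0)}=(1/k,\ldots,1/k)',\qquad w_l^{(h+1)}=w_l^{(h)}g_l(w^{(h)}).\tag{1}$$
Write
$$e_h=F(w^*)-F(w^{(h)}),\qquad V_h=\sum_{l\in S}w_l^*\log\frac{w_l^*}{w_l^{(h)}} .$$
Thus $\exp(-e_h)$ is the $D$-efficiency of $w^{(h)}$. For $\zeta,\varepsilon\in(0,1]$ we study
$$T_\zeta=\min\Big\{h\ge1:\max_l|w_l^{(h)}-w_l^{(h-1)}|<\zeta\Big\},\qquad N_\varepsilon=\min\{h\ge0:e_h\le\varepsilon\}.$$
The first is the stopping time used by Gao et al. (2014). The second measures the accuracy actually attained.

### 2.3 Random Experimental Conditions

Our random model is
$$A_l=e^{\xi_l}B_l,\qquad l=1,\ldots,k.\tag{2}$$
Here $B=(B_1,\ldots,B_k)$ is any fixed or random family satisfying the assumptions of Section 2.1. The variables $\xi_l$ are independent of each other and of $B$, and have densities $f_l\le\phi$, where $\phi\ge1$.

This covers arbitrary design points whose error variances are randomly perturbed. It also covers independent uniform points in $[-1,1]^p$. In that case $\xi_l=2\log\|\mathbf x_l\|_\infty$ is independent of $\mathbf x_l/\|\mathbf x_l\|_\infty$ and has density $\frac p2e^{px/2}$ on $x<0$.

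Let $\Sigma^*_{-l}$ be the optimal information matrix when condition $l$ is deleted, and put
$$\xi_l^\circ=-\log\frac{\operatorname{tr}\big(B_l(\Sigma^*_{-l})^{-1}\big)}p,\qquad \theta_l=\xi_l-\xi_l^\circ .\tag{3}$$
If the remaining matrices have a singular sum, set $\xi_l^\circ=-\infty$ and $f_l(\xi_l^\circ)=0$. The threshold $\xi_l^\circ$ depends only on $B$ and $\xi_{-l}=(\xi_m)_{m\ne l}$. In a regular problem, condition $l$ receives positive weight exactly when $\theta_l>0$.

## 3. Number of Iterations of the Algorithm

### 3.1 Bound for a fixed problem

For a regular problem, let
$$H=\Big(\tfrac1p\operatorname{tr}(A_l\Sigma^{*-1}A_m\Sigma^{*-1})\Big)_{l,m\in S},\qquad D=\operatorname{diag}(w_l^*)_{l\in S}.$$
Let $K$ be the $k\times k$ block diagonal matrix with the block $(D^{1/2}HD^{1/2})^{-1}$ on $S$ and the diagonal entries $1/\delta_n$ for $n\notin S$. The matrix $DH$ has nonnegative entries and unit column sums. Hence the eigenvalues $\tau_1,\ldots,\tau_k$ of $K$ are at least 1.

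The Jacobian of (1) at $w^*$ is block triangular, with diagonal blocks $I-DH$ and $1-\delta_n$ (compare Yu, 2010b). Its eigenvalues are therefore $1-1/\tau_i$, so the $\tau_i$ are the local relaxation times. Put
$$\kappa=\sum_i\tau_i,\qquad \kappa'=\sum_{i<j}\tau_i\tau_j .$$
These two local quantities control the whole trajectory.

**Theorem 1.** *There is an absolute constant $C$ such that, in every regular problem, $e_h\le V_h\le\varepsilon$ whenever*
$$h\ge12\kappa\log(1/\varepsilon)+Ckp^2(\log k)\,\kappa'.$$

The second term allows for a support weight that first falls far below its optimal value and then has to recover. It contains only products of distinct relaxation times, and this is what makes the bound suitable for averaging.

### 3.2 Bound under random perturbation

**Theorem 2.** *Under (2), the problem is almost surely regular. Put $\Lambda(x)=\phi\log(kp\phi/x)$. There is an absolute constant $C$ such that, whatever $B$ is,*
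$$\mathbb EN_\varepsilon\le Ck^3p^2(\log k)\,\Lambda(\varepsilon)^2,\qquad \mathbb ET_\zeta\le Ck^3p^2(\log k)\,\Lambda(\zeta)^2 .$$
*Moreover, for $0<\alpha<1$, with probability at least $1-\alpha$,*
$$N_\varepsilon\le\frac C\alpha\Big[k\Lambda(\alpha)\log(1/\varepsilon)+k^3p^2(\log k)\Lambda(\alpha)^2\Big]\quad\text{for all }\varepsilon\in(0,1].$$

The matrices $B_l$ may be nearly dependent, or even equal. Only their scales are perturbed.

### 3.3 Exact mean and growth of the standard deviation

**Theorem 3.** *Under (2), suppose also that each $f_l$ is continuous almost everywhere and tends to zero at $\pm\infty$. Then*
$$\lim_{\zeta\to0}\frac{\mathbb ET_\zeta}{\log^2(1/\zeta)}=\frac12\sum_{l=1}^k\mathbb Ef_l(\xi_l^\circ).$$

The term $\mathbb Ef_l(\xi_l^\circ)$ is the density of $\theta_l$ at zero, where condition $l$ is about to enter the optimal allocation. It can enter either by enlarging the support or by displacing another condition. The dynamics differ in these two cases, but both give the coefficient $1/2$.

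As an example, take $k=p+1$ standard Gaussian points. The kernel of the $p\times(p+1)$ matrix that they form has a uniformly distributed direction. Hence $e^{\theta_l}$ is distributed as the ratio of independent $\chi^2_p$ and $\chi^2_1$ variables, and the limit equals
$$\frac{(p+1)\,\Gamma\big((p+1)/2\big)}{2^{(p+3)/2}\sqrt\pi\,\Gamma(p/2)} .$$

For the model simulated by Gao et al. (2014), the answer to our question is as follows.

**Theorem 4.** *Let $k>p$ and $A_l=\mathbf x_l\mathbf x_l'$, where the $\mathbf x_l$ are independent and uniform on $[-1,1]^p$. Let $\zeta\to0$, and let $c,C>0$ denote constants depending on $k$ and $p$.*

*(a) Almost surely, $T_\zeta=O(\log(1/\zeta))$.*

*(b) Put $\mathbf y=\mathbf x_k/\|\mathbf x_k\|_\infty$ and $G=\mathbf y'(\Sigma_{-k}^*)^{-1}\mathbf y/p$. Then*
$$\mathbb ET_\zeta\sim c_{k,p}\log^2(1/\zeta),\qquad c_{k,p}=\frac{kp}4\,\mathbb E\big[G^{-p/2};\,G>1\big]\in\Big(0,\frac{kp}4\Big).$$

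*(c) We have $\operatorname{sd}(T_\zeta)\ge c\,\zeta^{-1/4}$. If $k>p(p+1)/2$, then*
$$c\,\zeta^{-1/2}\le\operatorname{sd}(T_\zeta)\le C\zeta^{-1/2}\log(1/\zeta).$$

## 4. Concluding Remarks

After a random perturbation of the error variances, the unmodified multiplicative algorithm reaches high accuracy in polynomial expected time. For uniform design points, the typical stopping time, its mean and its standard deviation have different orders of growth. In particular, by Theorem 4(a) and (b), the average over any fixed number of replications, divided by the true mean, tends to zero almost surely as $\zeta\to0$. Quantiles are therefore a safer summary of such simulations at small tolerances.

Theorems 3 and 4 are asymptotic in $\zeta$, and we do not claim that their leading terms reproduce the values tabulated at $\zeta=10^{-4}$. We have not optimized the polynomial in Theorem 2. We also have not determined the exact order of the standard deviation for $p<k\le p(p+1)/2$, or treated the $A$-optimal algorithm of Gao et al. (2014).

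## Appendix: Proofs of Theorems 1–4

Replacing every $A_m$ by $\Sigma^{*-1/2}A_m\Sigma^{*-1/2}$ does not change the iterates, so within a single problem we may take $\Sigma^*=I$. Then $\operatorname{tr}A_m=p(1-\delta_m)$. For matrices we use $\langle X,Y\rangle=\operatorname{tr}(XY)$ and its norm. Put
$$a_m=\frac{A_m}{\operatorname{tr}A_m},\quad X_h=\Sigma(w^{(h)})-I,\quad W_h=\sum_{n\notin S}w_n^{(h)},\quad \Delta_h=w^{(h+1)}-w^{(h)}.$$
Thus $\|a_m\|\le1$ and $g_m(w)=(1-\delta_m)\langle a_m,\Sigma^{-1}(w)\rangle$. Also put $\psi(x)=x-1-\log x$ and $h_0=\lceil11p\log k\rceil$. We write $\log_+x=\max(\log x,0)$, and $K_J$ for the principal submatrix of $K$ on $J$.

The first two lemmas do not require regularity. Lemma 1 gives the known $1/h$ bound by the divergence argument of Arimoto (1972).

**Lemma 1.** *The sequence $e_h$ is nonincreasing, and $V_h-V_{h+1}\ge e_h$. Consequently*
$$\sum_{h\ge0}e_h\le\log k,\qquad e_h\le\frac{\log k}{h+1},\qquad \log\frac1{w_m^{(h)}}\le\frac{\log k}{w_m^*}\quad(m\in S),\tag{4}$$
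$$N_\varepsilon\le\frac{\log k}{\varepsilon},\qquad T_\zeta\le N_{\zeta^2}+1,\qquad T_\zeta\le1+\frac{\sqrt{\log k}}\zeta .\tag{5}$$

**Proof.** Theorem 2 of Gao et al. (2014) states that $e_h-e_{h+1}\ge\frac12\|\Delta_h\|_1^2$. The entries of $\Delta_h$ sum to zero, so this is at least $2\|\Delta_h\|_\infty^2$.

For $m\in S$, Jensen's inequality in an eigenbasis of $\Sigma(w)$ gives $\log g_m(w)\ge-\langle a_m,\log\Sigma(w)\rangle$. Since $\sum_m w_m^*a_m=I/p$,
$$V_h-V_{h+1}=\sum_{m\in S} w_m^*\log g_m(w^{(h)})\ge e_h .$$
In particular, $\sum_m w_m^*\log(1/w_m^{(h)})$ decreases from its initial value $\log k$, and $V_0\le\log k$. This proves (4) and the first two bounds in (5).

For $h<T_\zeta$ we have $e_h\ge2\zeta^2(T_\zeta-1-h)$. Summing gives $\zeta^2T_\zeta(T_\zeta-1)\le\log k$, which proves the last bound. ∎

**Lemma 2.** *For all $h$, we have $g_m(w^{(h)})\ge(1-\delta_m)/p$ and $\sum_n\delta_nw_n^{(h)}\le e_h$. For $h\ge h_0$, we have $\|X_h\|^2\le3pe_h$ and*
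$$\log\frac{w_m^{(h+1)}}{w_m^{(h)}}=\log(1-\delta_m)-\langle a_m,X_h\rangle+r_{m,h},\qquad 0\le r_{m,h}\le6pe_h .\tag{6}$$

**Proof.** The first bound holds because $\operatorname{tr}\Sigma(w)\le p$. If $\lambda_i$ are the eigenvalues of $\Sigma=\Sigma(w^{(h)})$, then
$$e_h=\sum_n\delta_nw_n^{(h)}+\frac1p\sum_i\psi(\lambda_i),$$
which gives the second.

For $h\ge h_0$ we have $pe_h\le1/11<\min\{\psi(1/2),\psi(3/2)\}$. Hence $|\lambda_i-1|\le1/2$, and so $\psi(\lambda_i)\ge(\lambda_i-1)^2/3$. This bounds $\|X_h\|^2$.

Finally, $r_{m,h}=\log\langle a_m,\Sigma^{-1}\rangle+\langle a_m,X_h\rangle$. It is nonnegative by Jensen's inequality and $\log\Sigma\preceq X_h$. By $\log x\le x-1$, it is at most $\langle a_m,X_h^2\Sigma^{-1}\rangle\le2\|X_h\|^2$. ∎

For a regular problem, write $\kappa=\kappa_S+\kappa_O$, where $\kappa_S=\sum_{l\in S}K_{ll}$ and $\kappa_O=\sum_{n\notin S}1/\delta_n$. By Lemma 2,
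$$W_h\le\kappa_Oe_h.\tag{7}$$
For $l\in S$, let $\nu_l$ be the component of $a_l$ orthogonal to all $a_m$, $m\in S\setminus\{l\}$. Since $H$ is $p$ times the Gram matrix of $(a_m)_{m\in S}$,
$$K_{ll}=\frac1{p\|\nu_l\|^2w_l^*}.\tag{8}$$
Define
$$b_l=\sup_{h\ge h_0}\log_+\frac{w_l^*}{w_l^{(h)}},\qquad n_c=\#\Big\{h\ge h_0:W_h>\frac1{4p\kappa_S}\Big\}.$$

**Lemma 3.** *In a regular problem, $V_h\le\varepsilon$ whenever*
$$h\ge h_0+n_c+96k\sum_{l\in S}K_{ll}b_l+12\kappa\log(k/\varepsilon).$$

**Proof.** Consider a step $h\ge h_0$ that is not counted by $n_c$, and omit the index $h$. Taking the inner product of $X=\sum_m(w_m-w_m^*)A_m$ with $\nu_l$ gives $p\|\nu_l\|\,|w_l-w_l^*|\le\|X\|+pW$. Therefore
$$\frac{(w_l-w_l^*)^2}{w_l^*}\le K_{ll}(6e+2pW^2),\qquad l\in S.\tag{9}$$
Call $l\in S$ *low* if $w_l<w_l^*/2$. By (8), $2pK_{ll}W^2\le1/(8pK_{ll})\le w_l^*/8$. So (9) shows that
$$e\ge\frac{w_l^*}{48K_{ll}}\quad\text{if $l$ is low.}\tag{10}$$

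We have $V=W+\sum_{l\in S}w_l^*\psi(w_l/w_l^*)$. Also $\psi(x)\le(x-1)^2$ for $x\ge1/2$, and $\psi(x)\le\log(1/x)$ for $x\le1$. By (7) and (9),
$$V\le\tfrac32W+6\kappa_Se+\sum_{l\text{ low}}w_l^*b_l\le6\kappa e+\sum_{l\text{ low}}w_l^*b_l .$$
Thus either $V\le12\kappa e$, or some low $l$ satisfies $V\le2kw_l^*b_l$.

For a given $l$, the second alternative occurs at most $96kK_{ll}b_l$ times. Indeed, $V\le2kw_l^*b_l$ at the first occurrence, and each occurrence decreases $V$ by at least the amount in (10). Under the first alternative, the step multiplies $V$ by at most $1-1/(12\kappa)$. Since $V$ never increases and $V_0\le k$, the lemma follows. ∎

**Proof of Theorem 1.** The number $\kappa'$ is the sum of the principal $2\times2$ minors of $K$. Hence $\kappa_S\kappa_O\le\kappa'$. Also $1\le\kappa\le2\kappa'$, because all $\tau_i\ge1$. By (4) and (7),
$$n_c\le4p\kappa_S\sum_hW_h\le4p\kappa'\log k .$$

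It remains to bound $b_l$. Fix $l\in S$ and write $a_l=\sum_{m\in S\setminus\{l\}}\alpha_ma_m+\nu_l$. Let $s_m\le1$ be the distance from $a_m$ to the span of $\{a_i:i\in S\setminus\{l,m\}\}$. Then $|\alpha_m|s_m\le\|a_l-\nu_l\|\le1$. By Jacobi's identity, $\det(H^{-1})_{\{l,m\}}=\det H_{S\setminus\{l,m\}}/\det H=1/(p^2\|\nu_l\|^2s_m^2)$. Therefore
$$\det K_{\{l,m\}}=\frac{K_{ll}}{ps_m^2w_m^*}\ge\frac{K_{ll}|\alpha_m|}{pw_m^*}.\tag{11}$$

Suppose that $t\ge h_0$ and $w_l^{(t)}<w_l^*$. Let $t_0\ge h_0$ be the smallest index such that this inequality holds at all steps $t_0,\ldots,t$. Since $g_l\ge1/p$, we have $w_l^{(t_0)}\ge w_l^*/p$ if $t_0>h_0$, and $w_l^{(t_0)}\ge p^{-h_0}/k$ otherwise. In both cases $\log(w_l^*/w_l^{(t_0)})\le Cp^2\log k$.

Summing (6) gives
$$\log\frac{w_l^{(t_0)}}{w_l^{(t)}}=\sum_m\alpha_m\log\frac{w_m^{(t_0)}}{w_m^{(t)}}+\sum_{h=t_0}^{t-1}\Big(\langle\nu_l,X_h\rangle-r_{l,h}+\sum_m\alpha_mr_{m,h}\Big).$$
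On this interval,
$$\langle\nu_l,X_h\rangle\le p\|\nu_l\|^2(w_l^{(h)}-w_l^*)+pW_h\le p\kappa_Oe_h.$$
Applying (4) to each term, we obtain
$$b_l\le\Big(Cp^2+p\kappa_O+7p\sum_m\frac{|\alpha_m|}{w_m^*}\Big)\log k .$$
Multiply by $K_{ll}$, use (11), and sum over $l\in S$. This gives $\sum_lK_{ll}b_l\le Cp^2\kappa'\log k$, and Lemma 3 completes the proof. ∎

The next lemma rests on the observation that the principal minors of $K-I$ are Jacobians of the logarithms of the margins with respect to $\xi$.

**Lemma 4.** *Assume (2) with $B$ fixed, and let $0<\eta<1$.*

*(a) The problem is almost surely regular.*

*(b) Almost surely, $\mathbb P(\mu_l\le\eta\mid\xi_{-l})\le4p\phi\eta$.*

*(c) For every index set $J$, $\mathbb E[\det K_J;\,\mu\ge\eta]\le(1+2\phi\log(1/\eta))^{|J|}$.*

**Proof.** (a) Choose an optimum with minimal support $S$. A relation $\sum_{m\in S}c_mA_m=0$ implies $\sum c_m=0$, on taking the trace against $\Sigma^{*-1}$. If $c\ne0$, moving along $c$ would then reduce the support. So these matrices are linearly independent. If $\mu_l=0$, then $\Sigma_{-l}^*=\Sigma^*$ and $\theta_l=0$, which has probability zero.

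We prepare for (b) and (c). By the implicit function theorem, regularity is an open condition on the matrices, and near a regular problem $S$ is constant and $w^*$ is smooth. Differentiating the equations $g_m=1$, $m\in S$, gives $d\xi_S=H(dw_S^*+D\,d\xi_S)$. Thus
$$\frac{\partial w_S^*}{\partial\xi_S}=H^{-1}-D=D^{1/2}(K-I)_SD^{1/2}.\tag{12}$$
By the Cauchy–Binet formula, $\det\sum_mw_me^{\xi_m}B_m$ is a polynomial in the $e^{\xi_m}$ with nonnegative coefficients. Its logarithm is therefore convex in $\xi$, which is also the fact behind Lemma 2 of Gao et al. (2014). Hence $\Phi(\xi)=\max_w\frac1p\log\det\sum_mw_me^{\xi_m}B_m$ is convex. At regular points, differentiation gives $\nabla\Phi=w^*$.

(b) We may assume $\eta\le1/(2p)$. The weight $w_l^*=\partial_l\Phi$ is nondecreasing in $\xi_l$. At regular points with $0<w_l^*\le\eta$, (12) shows that its derivative is at least $1/H_{ll}-\eta\ge1/(2p)$. These values of $\xi_l$ thus have measure at most $2p\eta$. If $l\notin S$, then $\mu_l=1-e^{\theta_l}$, so $\mu_l\le\eta$ confines $\xi_l$ to an interval of length at most $2\eta$.

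(c) Expand $\det K_J=\sum_{J'\subseteq J}\det(K-I)_{J'}$, and split each term according to the sets $J_1=J'\cap S$ and $J_0=J'\setminus S$. For given $J_0$ and $J_1$, the term is
$$\det(K-I)_{J_1}\prod_{n\in J_0}\frac{1-\delta_n}{\delta_n}.$$
Here $w^*$, $\Sigma^*$ and the first factor can be computed from the regular problem with $J_0$ deleted. In that form they do not involve $\xi_{J_0}$, and $1-\delta_n$ is proportional to $e^{\xi_n}$. Integration over $\xi_n$, $n\in J_0$, subject to $\delta_n\ge\eta$, therefore contributes a factor of at most $\phi\int_\eta^1d\delta/\delta=\phi\log(1/\eta)$.

By (12), the first factor is the Jacobian determinant of $\xi_{J_1}\mapsto(\log w_m^*)_{m\in J_1}$ in the deleted problem. This map is injective on the set of regular points where that determinant is positive. Indeed, if two such points gave the same gradient $\nabla_{J_1}\Phi$, then $\Phi$ would be affine on the segment between them. This contradicts positive definiteness of the Hessian block at the endpoints. Changing variables bounds the integral over $\{\eta\le w_m^*\le1,\ m\in J_1\}$ by $(\phi\log(1/\eta))^{|J_1|}$. Summing over disjoint $J_0,J_1\subseteq J$ proves (c). ∎

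**Proof of Theorem 2.** Condition on $B$, and take $\eta=\varepsilon/(4kp\phi)$. By Lemma 4(b), $\mathbb P(\mu<\eta)\le\varepsilon$. By (5), this event contributes at most $\log k$ to $\mathbb EN_\varepsilon$. Lemma 4(c) gives
$$\mathbb E[\kappa;\,\mu\ge\eta]\le Ck\Lambda(\varepsilon),\qquad \mathbb E[\kappa';\,\mu\ge\eta]\le Ck^2\Lambda(\varepsilon)^2.$$
Theorem 1 now bounds $\mathbb EN_\varepsilon$, and (5) bounds $\mathbb ET_\zeta$. For the last assertion, take $\eta=\alpha/(12kp\phi)$. Apply Markov's inequality to $\kappa$ and $\kappa'$ on $\{\mu\ge\eta\}$, each with failure probability $\alpha/3$, and use Theorem 1. ∎

To identify the constant in the mean, we need to remove $\kappa'$ from Theorem 1 when $B$ is fixed. The following lemma is a variant of the boundedness theorem for successive projections of Aharoni, Duchet and Wajnryb (1984) and Bárány, Goodman and Pollack (1991). We include a proof of the form that we need.

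**Lemma 5.** *Let $a_1,\ldots,a_k$ be vectors of norm at most 1. Suppose that, for every subspace $U$ spanned by some of them, each $a_m\notin U$ has distance at least $s>0$ from $U$. Let $R>0$, $Z_0=0$ and $Z_{t+1}=Z_t+\sum_mc_{m,t}a_m$, where*
$$c_{m,t}\langle a_m,Z_{t+1}\rangle\le0\quad\text{whenever}\quad|\langle a_m,Z_{t+1}\rangle|>R.$$
*Then $\|Z_t\|\le C(k,s)R$ for all $t$.*

**Proof.** Let $R_0=0$ and $R_{d+1}^2=R_d^2+(R_d+2R)^2/s^2$. Define
$$\Psi(Z)=\max_U\big\{\|Z-P_UZ\|^2+R_{\dim U}^2\big\},$$
where $U$ runs over the above subspaces, including $\{0\}$, and $P_U$ is the orthogonal projection.

Let $U$, of dimension $d$, attain the maximum at $Z=Z_{t+1}$. Comparison with $\{0\}$ gives $\|P_UZ\|\le R_d$. For $a_m\notin U$, comparison with $U+\mathbb Ra_m$ gives $|\langle a_m,Z-P_UZ\rangle|\ge R_d+2R$. So $\langle a_m,Z\rangle$ has the same sign as $\langle a_m,Z-P_UZ\rangle$, and its modulus exceeds $R$.

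It follows that $c_{m,t}\langle a_m,Z-P_UZ\rangle\le0$ for every $m$, the case $a_m\in U$ being trivial. Hence $\|Z_t-P_UZ_t\|\ge\|Z-P_UZ\|$, and $\Psi(Z_t)\ge\Psi(Z_{t+1})$. Thus $\|Z_t\|^2\le\Psi(Z_t)\le\Psi(0)\le R_k^2$. ∎

**Lemma 6.** *Fix $B$ and $M>0$. There is a constant $C=C(B,M)$ such that every regular problem with $\xi\in[-M,M]^k$ satisfies*
$$T_\zeta\le\frac C\mu\log\frac2{\mu\zeta}.$$

**Proof.** Before normalization, $(kp)^{-1}\sum_mA_m\preceq\Sigma^*\preceq\sum_mA_m$. So the $a_m$ arise from the $B_m$ by a compact family of invertible linear maps and positive scalings. They therefore satisfy the distance hypothesis of Lemma 5 with a fixed $s$. The numbers $1-\delta_m$, and hence $w_m^{(h_0)}$, are bounded away from zero. By (8), $\kappa\le C/\mu$.

Start at $Z_{h_0}=0$ and use the coefficients $c_{m,t}=(w_m^{(t)}-w_m^*)\operatorname{tr}A_m$, except that we set $c_{m,t}=0$ when $m\notin S$ and $w_m^{(t)}\le\mu(1-\delta_m)^t$. The omitted terms have total norm at most $kp$. Hence $Z_{t+1}=\sum_{h_0\le h<t}X_h+O(1)$, and (4) and (6) give
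$$\log w_m^{(t)}=t\log(1-\delta_m)-\langle a_m,Z_{t+1}\rangle+O(1).\tag{13}$$

Take $R=\log(1/\mu)+C$ with $C$ large. If $\langle a_m,Z_{t+1}\rangle>R$, then $w_m^{(t)}\le\mu(1-\delta_m)^t$, so $c_{m,t}\le0$. If $\langle a_m,Z_{t+1}\rangle<-R$, then $w_m^{(t)}\le1$ forces $m\notin S$, so $c_{m,t}\ge0$. Lemma 5 therefore gives $\|Z_t\|\le CR$.

By (13), $b_l\le CR$ and $W_t\le\exp(CR-\mu t)$. The latter bound gives $n_c\le CR/\mu$. Now apply Lemma 3 and (5). ∎

We next find the stopping time when exactly one condition is close to its threshold.

**Lemma 7.** *Fix $B$, $l$ and $\xi_{-l}$. Suppose that the problem without $l$ is regular, with optimum $\hat w$ and support $\hat S$. Put $j=1$ if $B_l\in\operatorname{span}\{B_m:m\in\hat S\}$, and $j=2$ otherwise. Let $\theta=\theta_l\to0$ through nonzero values, which are to be negative if $j=1$. Then the full problem is eventually regular, $\mu_l\to0$, and the other margins have positive limits. Uniformly in $\zeta$,*
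$$|\theta|\,T_\zeta=(1+o(1))\log_+\frac{|\theta|^j}\zeta+O(1).$$

**Proof.** Constants may depend on the fixed data, but not on $\theta$, $\zeta$ or $t$. We write $\asymp$ for equality up to positive constant factors. Write $w=(u,v)$ with $u=w_l$, and set $\hat w_l=0$. Regard (1) as a smooth map on a neighborhood of $\hat w$ in $\mathbb R^k$.

*Local coordinates.* At $w=\hat w$, the derivative of the $v$-update with respect to $v$ is the Jacobian of the algorithm without $l$. By Section 3.1, its spectral radius is below 1. So, in a suitable norm and for small $u$ and $\theta$, the $v$-update is locally a uniform contraction with a smooth fixed point $\bar v(u)=\bar v(u,\theta)$. This fixed point vanishes off $\hat S$ and satisfies $g_m=1$ on $\hat S$.

Put $q(u)=1-g_l(u,\bar v(u))$, so that $q(0)=1-e^\theta$. If $j=1$, then $g_l$ is a linear combination of the $g_m$, $m\in\hat S$, and hence $q\equiv1-e^\theta$. If $j=2$, let $\lambda$ be the value of $q'(0)$ at $\theta=0$. It is the Schur complement of the $\hat S$-block in the positive definite matrix $(-\partial g_m/\partial w_i)_{m,i\in\hat S\cup\{l\}}$. Hence $\lambda>0$ and
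$$q(u)=\lambda(u-u^\circ)\big(1+O(|u|+|\theta|)\big),\qquad u^\circ=\theta/\lambda+O(\theta^2).\tag{14}$$
By the equivalence theorem, the optimum is $\hat w$ when $\theta\le0$, and it is $(u^\circ,\bar v(u^\circ))$ when $j=2$ and $\theta>0$. This proves the claims about regularity and the margins.

Write $w^{(t)}=(u_t,v_t)$, and put $y_t=\|v_t-\bar v(u_t)\|$ and $d_t=u_tq(u_t)$. While the iterates lie in a small neighborhood $\mathcal U$ of $\hat w$, there is a fixed $\gamma<1$ such that
$$u_{t+1}-u_t=-d_t+O(u_ty_t),\qquad y_{t+1}\le\gamma y_t+C_0|d_t|,\qquad \|\Delta_t\|\asymp y_t+|d_t|.\tag{15}$$
The first relation follows from the smoothness of $g_l$. The second follows from the first, the contraction property and the smoothness of $\bar v$. The third uses $\|v_{t+1}-v_t\|\asymp y_t$, which holds for a contraction.

*The case $j=1$.* Write $a_l=\sum_{m\in\hat S}\alpha_ma_m$. The coefficients do not depend on $\theta$, and they sum to 1. By (4), the weights $w_m^{(t)}$, $m\in\hat S$, are bounded away from zero. Summing (6) gives $\log u_t=\theta t+\sum_m\alpha_m\log w_m^{(t)}+O(1)$. Hence $u_t\asymp e^{\theta t}$ for all $t$.

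We also have $g_l=e^\theta\sum_m\alpha_mg_m$, and $|g_m(w^{(t)})-1|\le C\|\Delta_t\|$ for $m\in\hat S$. It follows that $u_t(1-e^\theta)\le C\|\Delta_t\|$. Thus $\|\Delta_t\|\ge c|\theta|e^{\theta t}$ for all $t$.

By Lemma 2, (4) and linear independence on $\hat S$, we have $\|w^{(t)}-\hat w\|\le C(t^{-1/2}+e^{\theta t})$. So (15) holds from a time $t_0=\lceil C/|\theta|\rceil$ onward, and it gives $y_t\le C\gamma^{t-t_0}+C|\theta|e^{\theta t}$. Hence $\|\Delta_t\|\le C|\theta|e^{\theta t}$ for $t\ge2t_0$. The two bounds on $\|\Delta_t\|$ prove the assertion.

*The case $j=2$.* Choose $C_1$ such that $\gamma'=\gamma+C_0/C_1<1$. The derivative of $uq(u)$ vanishes at $u=\theta=0$. By shrinking $\mathcal U$ and the range of $\theta$, we can therefore ensure that
$$|d_{t+1}-d_t|\le\omega(|d_t|+y_t),\qquad\text{where }1-\omega(1+C_1)>\gamma'.$$
Then the inequality
$$y_t<C_1d_t\tag{16}$$
persists in $\mathcal U$, since it implies $y_{t+1}\le\gamma'C_1d_t<C_1d_{t+1}$.

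By Lemma 2, (4) and linear independence on $\hat S\cup\{l\}$, we have $\|w^{(t)}-w^*\|\le Ct^{-1/2}$, uniformly for small $\theta$ including zero. So the iterates lie in $\mathcal U$ from a fixed time $t_0\ge1$ onward.

Consider first $\theta=0$, where $d_t\asymp u_t^2>0$. If (16) failed for all $t\ge t_0$, then $y_{t+1}\le\gamma'y_t$, so $y_t$ and $u_t$ would decay geometrically. This is impossible, since $u_{t+1}/u_t=g_l(w^{(t)})\to1$. Thus (16) holds at some $t_1\ge t_0$. Moreover, no iterate is a fixed point, since $0<u_t\to0$. By continuity, for all small $\theta$, (16) holds at $t_1$, $u_{t_1}\ge c$, and $\|\Delta_t\|\ge c$ for $t\le t_1$.

For $t\ge t_1$ we now have $d_t>0$ and $\|\Delta_t\|\asymp d_t$. Put $x_t=u_t-w_l^*$, which is positive by (14) and is $O(t^{-1/2})$. By (14)–(16), both $d_t$ and $x_t-x_{t+1}$ equal
$$x_t(\lambda x_t+|\theta|)\big(1+O(x_t+|\theta|)\big),$$
where the relative error is small if $\mathcal U$ was chosen small enough. Consequently $z_t=1+|\theta|/(\lambda x_t)$ satisfies
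$$\frac{z_{t+1}}{z_t}=1+|\theta|\big(1+O(t^{-1/2}+|\theta|)\big),\qquad z_{t_1}=1+O(|\theta|).$$
It follows that
$$\log z_t=|\theta|t\big(1+O(t^{-1/2}+|\theta|)\big),\qquad \|\Delta_t\|\asymp\frac{\theta^2z_t}{(z_t-1)^2}.$$
Hence $\|\Delta_t\|\ge c\theta^2$ for all $t\le1/|\theta|$, while for larger $t$,
$$\|\Delta_t\|\asymp\theta^2\exp\big\{-|\theta|t\big(1+O(|\theta|^{1/2})\big)\big\}.$$
This proves the assertion. ∎

**Proof of Theorem 3.** Let $L=\log(1/\zeta)\ge1$, and fix $B$ and $M\ge1$. Let $\iota$ be the first index with the smallest margin. Put
$$Q_l=\mathbb E\big[T_\zeta;\ \xi\in[-M,M]^k,\ \iota=l\ \big|\ B,\xi_{-l}\big].$$
By (5) and Lemma 4(b), the event $\mu_l<\zeta$ contributes $O(1)$ to $Q_l$. Elsewhere Lemma 6 gives $T_\zeta\le CL/\mu_l$, and Lemma 4(b) gives $\mathbb E[\mu_l^{-1};\mu_l\ge\zeta\mid B,\xi_{-l}]\le CL$. Therefore
$$Q_l\le CL^2,\quad\text{with $C$ independent of $\xi_{-l}$ and $\zeta$.}\tag{17}$$

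Adding a constant to every coordinate of $\xi_{-l}$ adds the same constant to $\xi_l^\circ$. So $\xi_l^\circ$, if finite, has an absolutely continuous law. In that case, for almost every $\xi_{-l}$, the problem without $l$ is regular and $f_l1_{[-M,M]}$ is continuous at $\xi_l^\circ$. Fix such a $\xi_{-l}\in[-M,M]^{k-1}$.

Consider a sequence of regular problems with $|\xi_l|\le M$ and $\mu_l\to0$. Every limit point of their optima is optimal for the limiting problem, and has $w_l=0$ and $g_l=1$. Thus $\xi_l^\circ$ is finite, $w^*\to\hat w$ and $\theta_l\to0$. If $\theta_l>0$ along the sequence, the supports eventually contain $\hat S\cup\{l\}$, so regularity forces $j=2$.

Hence $\mu_l$ is bounded away from zero outside the interval $-a<\theta_l<0$ when $j=1$, and outside $-a<\theta_l<a$ when $j=2$, for any fixed $a>0$. By Lemma 6, these outside values contribute $O(L)$ to $Q_l$. If $\xi_l^\circ=-\infty$, the same argument gives $Q_l=O(L)$.

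Inside the interval, for small $a$, Lemma 7 applies and $\iota=l$. The range $|\theta_l|<\zeta$ contributes $O(1)$ by (5). On the rest, the $O(1)$ term in Lemma 7 contributes $O(L)$, and the main term is found from
$$\int_\zeta^a\frac1\theta\log_+\frac{\theta^j}\zeta\,d\theta=\frac{L^2}{2j}+O(L).$$
The interval covers $j$ sides of zero, so the total coefficient is $1/2$ in both cases. Letting $\zeta\to0$ and then $a\to0$ gives
$$Q_l/L^2\longrightarrow\tfrac12f_l(\xi_l^\circ)\,1\{|\xi_l^\circ|\le M\}.$$
Apply dominated convergence over $\xi_{-l}$ using (17), and then over $B$ using Theorem 2. We obtain
$$\frac{\mathbb E[T_\zeta;\,\xi\in[-M,M]^k]}{L^2}\longrightarrow\frac12\sum_l\mathbb E\big[f_l(\xi_l^\circ);\ |\xi_l^\circ|\le M,\ \xi_{-l}\in[-M,M]^{k-1}\big].$$

It remains to remove the truncation. Let $\eta_M$ be the largest of the numbers $\sup_{|x|>M}f_m(x)$ and $\mathbb P(|\xi_m|>M)$, $m=1,\ldots,k$. Then $\eta_M\to0$. We have $f_m1_{\{|x|>M\}}\le\eta_M\tilde f_m$ for a probability density $\tilde f_m\le1$, obtained by placing any missing mass uniformly on $[0,1]$. Theorem 2, applied with $\tilde f_m$ in place of $f_m$, gives $\mathbb E[T_\zeta;|\xi_m|>M]\le C\eta_ML^2$, with $C$ independent of $M$. Letting $M\to\infty$ completes the proof. ∎

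**Proof of Theorem 4.** Part (a) follows from Theorem 1, Lemma 4(a) and (5).

For (b), note that $\xi_k^\circ=-\log G$ and $f_k(\xi_k^\circ)=\frac p2G^{-p/2}1\{G>1\}$. The formula follows from Theorem 3 by symmetry. The constant is positive because $G>1$ whenever $\mathbf x_1,\ldots,\mathbf x_{k-1}$ span $\mathbb R^p$ and are sufficiently short.

For (c), condition on $B$ and $\xi_{-k}$, with $G>1$ and the problem without $k$ regular. For a large constant $C$ and all small $\zeta$, Lemma 7 gives $T_\zeta\ge1/|\theta_k|$ when $\theta_k<0$ and $C\zeta\le|\theta_k|^j\le2C\zeta$. Therefore
$$\liminf_{\zeta\to0}\zeta^{1/j}\,\mathbb E[T_\zeta^2\mid B,\xi_{-k}]>0 .$$
Since $j\le2$, Fatou's lemma gives $\mathbb ET_\zeta^2\ge c\zeta^{-1/2}$.

Now let $k>p(p+1)/2$. Take $p(p+1)/2$ of the first $k-1$ points to be the edge vectors of a small regular simplex in $\mathbb R^p$, and take the others among them to be much shorter. The outer products of the edge vectors form a basis of the symmetric matrices. Equal weights on them give a multiple of $I$, and are optimal by the equivalence theorem. So the problem without $k$ is regular, with $j=1$ and $G>1$ for every $\mathbf y$. These properties persist under small changes of the points, and hence have positive probability. Fatou's lemma now gives $\mathbb ET_\zeta^2\ge c\zeta^{-1}$.

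In both cases, $(\mathbb ET_\zeta)^2=O(\log^4(1/\zeta))$ is negligible in comparison. Finally, (5) and Theorem 2 give $\mathbb ET_\zeta^2\le C\zeta^{-1}\mathbb ET_\zeta\le C\zeta^{-1}\log^2(1/\zeta)$. ∎
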